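# ON CUTTING PLANES WITHOUT A LATTICE

Claude

*Autonomous unpublished manuscript*

We ask for which point sets the geometrical cutting plane method works, in dimension at least two. For a cut-and-project set with compact convex window, the method converges on every compact convex set. It preserves polytopes, and terminates on all of them, precisely when the points have, in suitable coordinates, entries that are integers of a real number field with bounded conjugates. We also characterize the repetitive Delone sets for which the number of rounds is bounded in terms of the diameter. Vertex sets of regular Penrose tilings are among them.

## 1. Introduction

Let $S\subset\mathbb R^n$ be a Delone set,¹ and for a closed convex set $P$ let $P_S$ be the closed convex hull of $P\cap S$. For a half-space $H=\{x\mid wx\le r\}$, the set $H_S$ is the parallel half-space with right-hand side
$$\lfloor r\rfloor_w=\sup\{ws\mid s\in S,\ ws\le r\}.$$
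Intersecting the sets $H_S$ over all real half-spaces $H\supset P$ gives the *closure*
$$P'=\{x\mid wx\le\lfloor h_P(w)\rfloor_w\text{ whenever }h_P(w)<\infty\}.\tag{1}$$
We have $P_S\subset P'\subset P$, and $P'$ grows both with $P$ and with $S$. Write $P^{(t)}$ for the result of $t$ rounds. The method *converges* on $P$ if $\bigcap_tP^{(t)}=P_S$, and *terminates* on $P$ if $P^{(t)}=P_S$ for some $t$.

For $S=\mathbb Z^n$ this is Schrijver's form [16] of the procedure of Gomory and Chvátal [6]. Schrijver proved that the closure of a rational polyhedron is a polyhedron and that the method terminates on it. His definition needs no group structure on $S$, although his proofs do. For which sets $S$ do the two theorems survive?

Call a Delone set $S$ *arithmetic* if there are a number field $K\subset\mathbb R$, with ring of integers $\mathcal O$, and affine coordinates in which $S\subset\mathcal O^n$ and $\sigma(S)$ is bounded for every embedding $\sigma:K\to\mathbb C$ other than the inclusion. Let $n\ge2$, and let $S$ be a cut-and-project set with compact convex window (see Section 2). We show that the method converges on every compact convex set, and that the following are equivalent:

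- $P'$ is a polytope for every polytope $P$;
- the method terminates on every polytope;
- $S$ is arithmetic.

For other sets a second condition enters. Call $S$ *sieved* if, for each $v\notin S$, the unit vectors $w$ with $\lfloor wv\rfloor_w<wv$ are dense in the sphere. For a repetitive Delone set with $n\ge2$, we show that the number of rounds needed for a compact convex set is bounded in terms of its diameter if and only if $S$ is arithmetic and sieved. Here no algebraic structure is assumed; the number field is extracted from the behaviour of the method.

The earlier results known to us concern integer or mixed-integer points. Polyhedrality was extended to irrational polytopes by Dunkel and Schulz [9], and to compact convex sets by Dadush, Dey and Vielma [7] (see also Braun and Pokutta [4] and Zhu [17]). The theorems of [16], [9] and [7] just quoted are the case $S=\mathbb Z^n$ of Theorems 1 and 4 below. Dash, Günlük and Lee [8] study the rounding $\lfloor\cdot\rfloor_w$ when $S$ consists of the integer points of a rational polyhedron, a setting that we do not cover.

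On the aperiodic side, the construction of point sets from number fields goes back to Meyer [14] (cf. Pleasants [15]), as does the use of linear forms that are almost integral on $S$. Adiceam, Solomon and Weiss [1] show that every cut-and-project set misses some slab. The closest relative of our converse theorems is due to Konyagin and Łaba [12], who show that a polygonal norm admits a relatively dense set with linearly growing distance set exactly when its slopes can be made algebraic.

¹ A set is *relatively dense* if every point lies within a fixed distance $R$ of it, and *uniformly discrete* if the distances between its points are bounded away from zero. A *Delone set* has both properties. We write $wx$ for the inner product and $h_P(w)=\sup\{wx\mid x\in P\}$. Polytopes may have arbitrary real vertices. A polyhedron or subspace is *$K$-rational* if it has a description with coefficients in $K$.

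## 2. Three preliminaries

(i) A Delone set $S$ has *finite type* if $S-S$ has only finitely many points in each bounded set. We call it *repetitive* if, in addition, $\{z\mid X+z\subset S\}$ is relatively dense for every finite $X\subset S$. The usual notion of repetitivity [2] implies this.

Let $L$ be a lattice in $\mathbb R^n\times\mathbb R^m$, where $m\ge0$, which projects injectively to the first factor and densely to the second. Write $L=\{(x,x^*)\mid x\in\Gamma\}$. Let the *window* $W\subset\mathbb R^m$ be bounded with nonempty interior. Then
$$S=\{x\in\Gamma\mid x^*\in W\},$$
and any translate of it, is a *cut-and-project set*. It is a Delone set of finite type [2, 14]. Moving the origin to a suitable point of $S$, we may assume $0\in\operatorname{int}W$. Then $S$ contains $D_\delta=\{x\in\Gamma\mid |x^*|<\delta\}$ for small $\delta>0$. Since $\Gamma^*$ is dense, each $D_\delta$ generates $\Gamma$.

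Let $L^\circ$ be the dual lattice. For $(\xi,\eta)\in L^\circ$ we have
$$\xi S\subset\mathbb Z-\eta W.\tag{2}$$
By duality, the assumptions on $L$ say that the components $\eta$ are dense in $\mathbb R^m$, and that $\xi=0$ implies $\eta=0$. The latter means that no proper subspace spanned by vectors of $L$ contains $\mathbb R^n\times\{0\}$.

(ii) Let $K\subset\mathbb R$ have degree $d$. For $x\in K^n$ let $\tilde x\in\mathbb R^{n(d-1)}$ list the *conjugates* $\sigma x$ with $\sigma\neq\mathrm{id}$, one from each complex pair. The vectors $(x,\tilde x)$ with $x\in\mathcal O^n$ form a lattice. The linear forms that are rational on it are the maps $x\mapsto\operatorname{Tr}(\xi x)$ with $\xi\in K^n$. Such a form is a pair $(\xi,\eta)$ in which $|\eta|$ is comparable to $|\tilde\xi|$. In particular, this lattice is as in (i).

Only finitely many elements of $K$ obey given bounds on absolute value, denominator and conjugates. Hence, if $S$ is arithmetic, $wS$ is uniformly discrete for every $w\in K^n$.

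Suppose a cut-and-project set $S$ is arithmetic, with the origin chosen as in (i). Then $\Gamma\subset\mathcal O^n$, and $(x,x^*)\mapsto(x,\tilde x)$ extends to an injective linear map. Both $x^*$ and $\tilde x$ are bounded on the relatively dense set $S$, so this map fixes $\mathbb R^n\times\{0\}$. Its image is spanned by lattice vectors and is therefore the whole space. Thus $\Gamma$ has finite index in $\mathcal O^n$, and we may assume $x^*=\tilde x$.

(iii) Besides Minkowski's convex body theorem, we use two facts about a lattice $\Lambda$ in a Euclidean space.

*Flatness* [3]. If a nonempty open convex set misses $\Lambda$, then some nonzero vector of the dual lattice varies by at most $\omega$ on it, where $\omega$ depends only on the dimension. The unbounded case follows from the bounded one by exhaustion, since only finitely many dual vectors vary by at most $\omega$ on a given ball.

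*Kronecker's theorem.* Let $U$ be the smallest subspace that is spanned by vectors of $\Lambda$ and contains a given vector $c$. Then $\{z-tc\mid z\in\Lambda\cap U,\ t\ge t_0\}$ is dense in $U$ for every $t_0$.

## 3. Theorems

**Theorem 1.** *Let $S$ be arithmetic, with field $K$, and suppose $S$ contains a cut-and-project set. If $P$ is a $K$-rational polyhedron or a compact convex set, then $P'$ is a $K$-rational polyhedron.*

**Proof.** Assume $P\ne\emptyset$. Put the cut-and-project subset in the form given in (ii) of Section 2, with lattice $L$ and an open ball $B$ inside its window. Call $wx\le\beta$ a *cut* if $\beta=\lfloor h_P(w)\rfloor_w<h_P(w)<\infty$. Then $P'$ consists of the points of $P$ that satisfy all cuts.

For any cut, the set $\{x\mid\beta<wx<h_P(w)\}\times B$ misses $L$. Flatness gives $(\xi,\eta)\in L^\circ$ with $\xi$ a positive multiple of $w$ and with $|\eta|$ bounded in terms of $B$. Scale the cut so that $w=\xi$. Then $wS$ is uniformly discrete, so $\beta\in wS$. Consequently
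$$h_P(w)\le\beta+\omega,\tag{3}$$
and the denominators and conjugates of $(w,\beta)\in K^{n+1}$ are bounded independently of the cut.

We claim that, for each $K$-rational polyhedron $Q\subset P$, finitely many cuts determine $Q\cap P'$ within $Q$. Use induction on $\dim Q$. Let $Q_1$ arise from $Q$ by imposing the cuts that the induction hypothesis supplies for the facets of $Q$. If $Q_1$ is nonempty, it is the sum of a polytope $\operatorname{conv}\{q_1,\dots,q_k\}$ and a cone of recession directions of $P$.

A cut that is not valid for $Q_1$ is therefore violated by some $q_i$. By the choice of $Q_1$, this $q_i$ lies in the relative interior of $Q$. The affine function $wx-\beta$ is positive at $q_i$ and, by (3), at most $\omega$ on $Q$. So its absolute value is at most $\omega$ on $Q\cap(2q_i-Q)$. This set contains a fixed affine basis of the affine hull of $Q$, taken from $K^n$. The values of $wx-\beta$ on this basis have bounded size, denominator and conjugates, so there are finitely many possibilities for them. Adding one cut for each possibility proves the claim.

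If $P$ is a $K$-rational polyhedron, take $Q=P$. For compact $P$ it remains to find a $K$-rational polyhedron $Q$ with $P'\subset Q\subset P$. We prove the following below.

(∗) *Let $\Lambda$ be a lattice and $C$ a closed convex cone in a Euclidean space, and let $\delta>0$. Then finitely many points of $\Lambda$ at distance less than $\delta$ from $C$ generate a cone containing $C$.*

Apply (∗) to the lattice $\{(y,\tilde y)\mid y\in\mathcal O^{n+1}\}$ and the cone $\{(w,\beta)\mid h_P(w)\le\beta\}\times\{0\}$. We obtain finitely many $(w_i,\beta_i)\in\mathcal O^{n+1}$ of which every valid inequality for $P$ is a nonnegative combination. So the inequalities $w_ix\le\beta_i$ define a polyhedron $Q\subset P$.

The conjugates of $(w_i,\beta_i)$ are at most $\delta$ in size, and $h_P(w_i)\le\beta_i+\delta'$, where $\delta'$ tends to $0$ with $\delta$. For $s\in S$, the numbers $w_is-\beta_i\in\mathcal O$ have bounded conjugates, so for small $\delta$ none lies in $(0,\delta']$. Hence $\lfloor h_P(w_i)\rfloor_{w_i}\le\beta_i$, and $P'\subset Q$.

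To prove (∗) we combine Kronecker's theorem with induction on the dimension, an idea used also in [4, 7]. Let $c\in C$ be a unit vector, and let $U$ be as in (iii) of Section 2. The induction hypothesis, applied modulo $U$ to the closure of the image of $C$, gives finitely many $z_i\in\Lambda$ at distance less than $\delta$ from $C+U$ such that $C\subset\operatorname{cone}\{z_i\}+U$. By Kronecker's theorem $C+(\Lambda\cap U)$ is dense in $C+U$. So we may take the $z_i$ at distance less than $\delta$ from $C$.

The same theorem gives points $y_j=t_jc+e_j\in\Lambda\cap U$ with $t_j>0$ and $|e_j|<\delta$, where the $e_j$ are the vertices of a simplex that is a neighbourhood of $0$ in $U$. Let $C_c$ be the cone generated by the $z_i$ and the $y_j$. Then $c\in C_c$, and $C_c+\mathbb Rc$ contains $U$ and hence $C$. Being polyhedral, $C_c$ coincides with $C_c+\mathbb Rc$ near $c$. So it contains a neighbourhood of $c$ in $C$. Finitely many such neighbourhoods cover the unit vectors of $C$, and (∗) follows. ∎

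The next theorem needs no number field.

**Theorem 2.** *Let $S$ be a cut-and-project set with compact convex window. Let $P$ be a closed convex set and $G$ a closed half-space such that $P\cap G$ is bounded and misses $S$. Then $P^{(t)}\cap G=\emptyset$ for some $t$. In particular, the method converges on every compact convex set.*

**Proof.** Let $G=\{x\mid wx\ge r\}$, and suppose every $P^{(t)}$ meets $G$. By compactness, so does $Q=\bigcap_tP^{(t)}$. The vectors $u$ that are negative on all nonzero recession directions of $P$ form an open cone $U$ containing $w$. For $u\in U$, each set $P\cap\{x\mid ux\ge r'\}$ is compact, so $h_{P^{(t)}}(u)$ decreases to $h_Q(u)$. By (1),
$$h_Q(u)\text{ lies in the closure of }uS\qquad(u\in U).\tag{4}$$

Let $h_Q$ be differentiable at $u\in U$, with gradient $v$. Then $v\in Q$ and $h_Q(u)=uv$. We show that $v\in S$. (For $m=0$, compare the work of Kedlaya and Tynan [11] on convex functions with integrality conditions.)

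Fix $(\xi,\eta)\in L^\circ$. Kronecker's theorem, applied to $L^\circ\times\mathbb Z$ and $(u,0,uv)$, gives $t_k\to\infty$ and $(\xi_k,\eta_k)\in L^\circ$ with
$$\xi_k-t_ku\to\xi,\qquad\eta_k\to\eta,\qquad t_kuv\to0\pmod 1.$$
For large $k$ we have $\xi_k\in U$. Homogeneity and differentiability give $h_Q(\xi_k)=t_kuv+\xi v+o(1)$. By (2) and (4), $h_Q(\xi_k)\in\mathbb Z-\eta_kW$. In the limit,
$$\xi v\in\mathbb Z-\eta W\qquad\text{for all }(\xi,\eta)\in L^\circ.\tag{5}$$

By (5), the map $\eta\mapsto\xi v\bmod 1$ is a well-defined, uniformly continuous homomorphism on a dense subgroup of $\mathbb R^m$. It therefore has the form $\eta\mapsto-\eta y\bmod 1$ for some $y$. Then $(v,y)$ lies in the dual of $L^\circ$, so $v\in\Gamma$ and $y=v^*$. Now (5) says that $\eta(W-v^*)$ contains an integer, and for small $\eta$ this integer is $0$. Since the $\eta$ are dense, $v^*$ cannot be strictly separated from $W$. So $v\in S$.

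The convex function $h_Q$ is differentiable on a dense subset of $U$, and its gradients are bounded near $w$. Letting $u\to w$, we find a point of $S$ that maximizes $w$ over $Q$. This point lies in $P\cap G$, a contradiction. The last assertion follows by separating points from $P_S$. ∎

**Theorem 3.** *Let $S$ be a Delone set.*

(a) *If the method converges on every polytope, then $S$ is sieved.*

(b) *If $S$ is arithmetic and sieved, then for each $\rho$ there is a $t$ such that $P^{(t)}=P_S$ for all compact convex sets $P$ of diameter at most $\rho$.*

**Proof.** (a) Let $v\notin S$, let $u$ be a unit vector, and let $\delta>0$. By relative density, $u$ is the only unit vector $w$ such that $ws\le wv$ for all $s\in S$ with $us<uv$. By compactness, a finite set $X$ of these points $s$ already forces $|w-u|<\delta$.

Let $P=\operatorname{conv}(X\cup\{v\})$. Then $v\notin P_S$, so convergence requires $P'\ne P$, that is, $v\notin P'$. Hence $\lfloor h_P(w)\rfloor_w<wv$ for some unit vector $w$. It follows that $ws<wv$ for all $s\in X$. So $|w-u|<\delta$ and $\lfloor wv\rfloor_w<wv$.

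(b) For large $C$, the cut-and-project set $M=\{x\in\mathcal O^n\mid|\tilde x|\le C\}$ contains $S-S$. We may translate $P$ and $S$ together so that a point of $S$ near $P$ becomes the origin. It therefore suffices to prove that for each compact convex set $B$ there is a $t$ that works for all closed convex $P\subset B$ and all sieved Delone sets $S\subset M$. We use induction on $|B\cap M|$.

Let $T=B_M$. If $T$ is empty, apply Theorem 2 to $M$. Otherwise describe $T$ by finitely many inequalities $w_ix\le\beta_i$ with $0\neq w_i\in K^n$, and choose $r_i>\beta_i$ such that $w_iM$ misses $(\beta_i,r_i]$. By Theorem 2, some iterated closure of $B$ with respect to $M$ satisfies all $w_ix\le r_i$. The next one then lies in $T$. So $P^{(k)}\subset T$ for some $k$ depending only on $B$.

If all vertices of $T$ lie in $P\cap S$, then $P^{(k)}=P_S$. Otherwise let $v$ be a vertex outside $P\cap S$. Then $v\notin P^{(k+1)}$. This is clear if $v\notin P$. If $v\notin S$, the normal cone of $T$ at $v$ contains a vector $w$ with $\lfloor wv\rfloor_w<wv$, so $v\notin T'$.

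Fix a nonzero $w_v\in K^n$ that is maximized over $T$ only at $v$, and let $\gamma_v$ be the largest element of $w_vM$ below $w_vv$. Then
$$P^{(k+2)}\subset T\cap\{x\mid w_vx\le\gamma_v\}.$$
The set on the right has fewer points of $M$ than $B$, and it comes from a finite list depending only on $B$. The induction hypothesis finishes the proof. ∎

For unbounded polyhedra we need a condition on the boundary of the window. Let $S$ be an arithmetic cut-and-project set with compact convex window $W$. For a $K$-rational linear subspace $U$, let $U^*$ be the real span of $(\Gamma\cap U)^*$. Say that $W$ is in *general position* if every set $x^*+U^*$ with $x\in\Gamma$ that meets $W$ also meets its interior. This holds for $S=\mathbb Z^n$. It also holds for almost every translate of a given $W$, since it asks countably many points to avoid the boundaries of countably many convex sets $W+U^*$.

**Theorem 4.** *Let $S$ be an arithmetic cut-and-project set whose window is compact, convex and in general position. If $P$ is a $K$-rational polyhedron, then so is $P_S$, and the method terminates on $P$.*

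**Proof.** Let $P=\{x\mid Ax\le b\}$ be nonempty, with data in $K$ and recession cone $C$. Each $s\in S$ has $s^*\in\operatorname{int}W$. Since $\mathcal O$ has arbitrarily large elements with arbitrarily small conjugates,
$$\text{for }s\in S\text{ and }c\in K^n\text{ there are arbitrarily large }\lambda\text{ with }s+\lambda c\in S.\tag{6}$$
The entries of the vectors $b-As$, for $s\in P\cap S$, range over uniformly discrete sets of nonnegative numbers. By Dickson's lemma, $P\cap S\subset X+C$ for a finite set $X\subset P\cap S$. By (6), $P_S=\operatorname{conv}X+C$.

Suppose $P_S\ne\emptyset$, and let $wx\le\beta$ be one of its defining inequalities, with $0\ne w\in K^n$. Choose $r>\beta$ such that $wS$ misses $(\beta,r]$. Let $U$ be the span of $C_0=\{c\in C\mid wc=0\}$, and denote images modulo $U$ by bars. By (ii) of Section 2, $(\Gamma\cap U)^*$ is dense in $U^*$. So, by general position, $\bar S$ is a cut-and-project set whose window is the image of $W$ in $\mathbb R^m/U^*$.

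The set $\{x\in\bar P\mid wx\ge r\}$ is bounded, because $w$ is negative on $\bar C\setminus\{0\}$. It also misses $\bar S$. Indeed, (6) with $c$ in the relative interior of $C_0$ moves any point of $S\cap(P+U)$ into $S\cap P$ without changing the value of $w$. By (1), the image of $P^{(t)}$ lies in $\bar P^{(t)}$. So Theorem 2 gives a $t$ such that $wx\le r$ on $P^{(t)}$, and then $wx\le\beta$ on $P^{(t+1)}$.

If $P_S=\emptyset$, take $C_0=C$. Then $\bar P$ is compact and misses $\bar S$, so some $P^{(t)}$ is empty. ∎

We turn to the converses. Call a nonzero vector $w$ *good* if $wZ$ is uniformly discrete for some relatively dense $Z\subset S$. The following lemma recovers a number field from the good vectors. It uses a version of Lagarias's address map [13] together with the stability argument of Hyers [10].

Regard $V=\mathbb R\otimes_{\mathbb Q}\mathbb R$ as a real vector space through its second factor, and put $[y]=y\otimes1$. Define real-linear maps by $m_\lambda[y]=[\lambda y]$ and $\mu[y]=y$. In $V$, the symbol $O(1)$ denotes a term confined to a bounded subset of a finite-dimensional subspace.

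**Lemma.** *Let $n\ge2$, and let $S\ni0$ be a Delone set of finite type whose good vectors are dense. After a linear change of coordinates there is an $\varepsilon\in V$ with $\mu\varepsilon=1$ and*
$$[s_i]=s_i\varepsilon+O(1)\qquad(s\in S,\ 1\le i\le n).\tag{7}$$
*Moreover:*

(a) *$K=\{\lambda\in\mathbb R\mid m_\lambda\varepsilon=\lambda\varepsilon\}$ is a number field, and the smallest $\mathbb Q$-subspace $A\subset\mathbb R$ with $\varepsilon\in A\otimes\mathbb R$ is a finite-dimensional vector space over $K$.*

(b) *Every good vector is a multiple of a vector in $K^n$.*

(c) *If $S\subset\alpha K^n$ for some real $\alpha$, then $S$ is arithmetic.*

**Proof.** Any two points of $S$ are joined by a chain in $S$ that stays within distance $R$ of the segment between them and has steps of length at most $2R+1$. There are finitely many possible steps, so $S$ generates a finitely generated group.

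Let $w$ be good, with $Z$ as in the definition. Finitely many translates of $Z$ cover $S$, so $wS$ has boundedly many points in each unit interval. If $|ws-ws'|\le r$, then $w$ takes boundedly many values along the chain from $s$ to $s'$. Omitting the stretches between equal values writes $ws-ws'$ as a sum of boundedly many terms from a finite set. So $w(S-S)$ has finitely many points in each bounded interval.

Choose $f_w(r)=[ws]$ with $s\in S$ and $|ws-r|\le R|w|$. By what was just shown, $f_w(r)=[ws]+O(1)$ whenever $s\in S$ and $ws-r$ is bounded. The function $f_w$ takes values in a finite-dimensional space and is bounded on bounded sets.

Choose coordinates in which the forms $x_1,\dots,x_n$ and their sum are good, and let $f_1,\dots,f_n$ and $f$ be the corresponding functions. Approximating $x\in\mathbb R^n$ by a point of $S$ gives, for each good $w$,
$$f_w(wx)=\sum_i m_{w_i}f_i(x_i)+O(1).\tag{8}$$
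For $w=(1,\dots,1)$ this yields first $f_i=f+O(1)$ and then, as $n\ge2$,
$$f(r+r')=f(r)+f(r')+O(1).$$
So $\lim_k2^{-k}f(2^kr)$ exists, is additive, and differs from $f(r)$ by $O(1)$. Being locally bounded, it equals $r\varepsilon$ for some $\varepsilon$. This proves (7), and applying $\mu$ gives $\mu\varepsilon=1$.

(a) The set $K$ is a ring containing $\mathbb Q$, and $\lambda A=A$ for every nonzero $\lambda\in K$. Since $A$ is nonzero and has finite dimension over $\mathbb Q$, the ring $K$ is a number field.

(b) Scale a good vector $w$ so that some $w_i=1$. For $j\ne i$, put $x_j=r$, $x_i=-rw_j$ and all other coordinates $0$ in (8). Then $r(m_{w_j}\varepsilon-w_j\varepsilon)=O(1)$, so $w_j\in K$.

(c) By (7), $\varepsilon\in\alpha K\otimes\mathbb R$. For $\sigma\ne\mathrm{id}$, let $g$ be the real-linear map from this space to $\mathbb C$ with $g[\alpha y]=\sigma y$. For $\lambda\in K$ we have $\sigma(\lambda)g(\varepsilon)=g(m_\lambda\varepsilon)=\lambda g(\varepsilon)$. Hence $g(\varepsilon)=0$, and (7) shows that $\sigma(s_i/\alpha)$ is bounded on $S$. Finite generation gives a common denominator for the numbers $s_i/\alpha$. ∎

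**Theorem 5.** *Let $n\ge2$. Each of the following assumptions implies that $S$ is arithmetic and sieved.*

(a) *$S$ is a repetitive Delone set, and for each polytope $P$ there is a $t$ such that $(P+z)^{(t)}=(P+z)_S$ for all $z$.*

(b) *$S$ is a cut-and-project set, and the method terminates on every polytope.*

**Proof.** By Theorem 3(a), $S$ is sieved. Let $S_0=S$ in case (a), and let $S_0=\{x\in\Gamma\mid x^*\in\operatorname{int}W\}$ in case (b). We prove below that every hyperplane spanned by points of $S_0$ has a good normal.

Granting this, put the origin in $S_0$. These normals are dense because $S_0$ is relatively dense, so the Lemma applies. A line through two points of $S_0$ is an intersection of such hyperplanes, so its direction is $K$-rational. Choose a nonzero $s\in S_0$ and a real $\alpha$ with $s\in\alpha K^n$. Any $s'\in S_0\setminus\mathbb Rs$ is the intersection of two lines with $K$-rational directions, one through $0$ and one through $s$. Hence $s'\in\alpha K^n$. Using $s'$ in place of $s$ covers the remaining points of $S_0$. The group generated by $S_0$ contains $S$, so part (c) of the Lemma shows that $S$ is arithmetic.

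It remains to prove the assertion about normals. Let $X_0\subset S_0$ consist of $n$ affinely independent points, one of which we take as the origin. Let $c$ be their barycentre, and suppose that the unit normal $u$ of their span is not good. Choose a polytope $P$ with $X_0\subset\operatorname{int}P$ and $P\cap(S-S)\subset\operatorname{conv}X_0$. For finite $X\supset X_0$ put $Z(X)=\{z\mid X+z\subset S\}$, which is a subset of $S$. For $z\in Z(X)$, the set $(P+z)_S$ has empty interior.

We construct finite sets $X_0\subset X_1\subset\cdots$ with two properties. First, $Z(X_t)$ is nonempty, and contains $0$ in case (b). Second, $c\in\operatorname{int}P_t$, where $P_t$ is obtained from $P$ by applying formula (1) $t$ times with $X_t$ in place of $S$. Since $P_t+z\subset(P+z)^{(t)}$ for $z\in Z(X_t)$, this contradicts the assumption.

Suppose $X_t$ is given, and let $P_t$ contain the ball of radius $r>0$ about $c$. We first find $x_+$ and $x_-$ with $0<\pm ux_\pm<r$ such that $X_{t+1}=X_t\cup\{x_+,x_-\}$ has the first property.

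In case (a), $Z(X_t)$ is relatively dense. As $u$ is not good, this set contains points $z,z'$ with $0<u(z'-z)<r$. Put $x_+=z'-z$. Then $z\in Z(X_t\cup\{x_+\})$, and the same argument with the sign reversed supplies $x_-$. In case (b), choose $\delta$ with $D_{2\delta}\subset S$, find such points $z,z'$ in $D_\delta$, and put $x_\pm=\pm(z'-z)$.

For unit vectors $w$ near $\pm u$ we have $wc<wx_\pm<wc+r\le h_{P_t}(w)$. For every unit vector $w\ne\pm u$, some $x\in X_0$ satisfies $wc<wx\le h_{P_t}(w)$. By compactness of the sphere, $\lfloor h_{P_t}(w)\rfloor_w-wc$ has a positive lower bound when the rounding refers to $X_{t+1}$. Hence $c\in\operatorname{int}P_{t+1}$. ∎

**Theorem 6.** *Let $n\ge2$, and let $S$ be a cut-and-project set. If $P'$ is a polytope for every polytope $P$, then $S$ is arithmetic.*

**Proof.** Assume $D_\delta\subset S$. Call a unit vector $u$ *generic* if $ux\ne0$ for all nonzero $x\in\Gamma$. Such vectors are dense in the sphere. For generic $u$ and large $\rho$, choose a polytope $P$ with
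$$\{x\mid ux\le0,\ |x|\le\rho\}\subset P\subset\{x\mid ux\le0\}.\tag{9}$$
Then $P'$ is a full-dimensional polytope containing $0$.

We first show that $0$ is the only point of $P'$ with $ux=0$, and so is a vertex. Let $0\ne x\in P$ with $ux=0$, and choose $z$ with $zx>0$ and $h_P(z)<\frac12$. Since $u$ is generic, no proper subspace spanned by vectors of $L^\circ$ contains $(u,0)$. By Kronecker's theorem there are $(\xi,\eta)\in L^\circ$ and $t\ge0$ with $(\xi-tu,\eta)$ so close to $(z,0)$ that
$$\gamma:=\sup_{y\in W}|\eta y|<\xi x\le h_P(\xi)<\tfrac12 .$$
By (2), $\lfloor h_P(\xi)\rfloor_\xi\le\gamma$, so $x\notin P'$.

Next let $w$ be the outer unit normal of a facet of $P'$ through $0$. A point $c$ near $0$ in the relative interior of this facet lies in $\operatorname{int}P$, so $h_P(w)>0$. Take points $c_k\to c$ outside $P'$ and unit vectors $w_k$ with $\lfloor h_P(w_k)\rfloor_{w_k}<w_kc_k$. Every limit point of the $w_k$ is an outer normal of $P'$ at $c$, so $w_k\to w$. No $s\in S$ satisfies $w_kc_k<w_ks<h_P(w_k)$. In the limit,
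$$wS\cap(0,h_P(w))=\emptyset.\tag{10}$$
Thus $wD_{\delta/2}$ is uniformly discrete, and $w$ is good. By (9) and (10), $\rho\operatorname{dist}(w,\mathbb R_+u)\le h_P(w)\le2R$, so $w\to u$ as $\rho\to\infty$. The good vectors are therefore dense, and we pass to the coordinates of the Lemma.

The map $(x,x^*)\mapsto([x_1],\dots,[x_n])$ extends to an isomorphism from $\mathbb R^n\times\mathbb R^m$ onto $\mathbb Q\Gamma\otimes\mathbb R$. By (7) it sends $(x,0)$ to $(x_1\varepsilon,\dots,x_n\varepsilon)$. As no proper subspace spanned by vectors of $L$ contains $\mathbb R^n\times\{0\}$, we obtain $\mathbb Q\Gamma=A^n$. We may identify $\mathbb R^m$ with $F^n$, where $F=\{b\in A\otimes\mathbb R\mid\mu b=0\}$. The star map is then given in each coordinate by $y^*=[y]-y\varepsilon$. The field $K$ acts on $F$ through the maps $m_\lambda$, and $y\mapsto y^*$ is $K$-linear.

Let $a=\dim_KA$. If $a=1$, part (c) of the Lemma completes the proof. Suppose $a\ge2$. The algebraic numbers in the finitely generated field $\mathbb Q(A)\supset K$ form a number field, so we can choose a prime $p$ with $\sqrt p\notin\mathbb Q(A)$. We prove below that there is a constant $C$ with the following property: for each nonzero $(w_1,w_2)\in\mathcal O^2$, some $x=(x_1,x_2,0,\dots,0)\in D_\delta$ satisfies
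$$0<w_1x_1+w_2x_2\le C\,|w_1+w_2\sqrt p|.\tag{11}$$

Let $e=(1,\sqrt p,0,\dots,0)$. No nonzero element of the countable group $\Gamma$ is parallel to $e$, so there is a generic $u$ with $ue=0$. Take $P$ as in (9), with $\rho>C|e|$. Since $0$ is a vertex of $P'$, some facet through it has an outer normal $w$ with $we\ne0$. This vector is good, so we may scale it into $\mathcal O^n$. Now $h_P(w)\ge\rho|we|/|e|>C|we|$, and (11) contradicts (10).

To prove (11), decompose $A\otimes\mathbb R$ into summands $A_\sigma$, one for each real embedding and one for each pair of complex embeddings. Each summand is a copy of $\mathbb R^a$ or $\mathbb C^a$ on which $m_\lambda$ acts as $\sigma(\lambda)$. We have $\varepsilon\in A_{\mathrm{id}}$, and $\mu$ vanishes on the other summands because $\mu m_\lambda=\lambda\mu$. So $F$ is the sum of the other summands and a hyperplane of $A_{\mathrm{id}}$. Fix a free $\mathcal O$-module $M\subset A$ of rank $a$ with $M^n\subset\Gamma$. Then $M^n$ has finite index in $\Gamma$, so $M^*$ is dense in $F$.

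Let $I$ be the ideal generated by $w_1$ and $w_2$, and let $N$ be its norm. Put
$$h_\sigma=\max(|\sigma w_1|,|\sigma w_2|),\qquad h=h_{\mathrm{id}},\qquad J=N^{-1}\prod_\sigma h_\sigma\ge1,$$
where the product runs over all embeddings. Fix a small $\delta'>0$, independent of $w$, and consider the symmetric convex body
$$\{r\varepsilon+b\mid b\in F,\ |r|\le C_1hJ^{-a},\ |b_\sigma|\le\delta'h_\sigma\text{ for all }\sigma\}.$$
Its volume is a fixed multiple of $C_1N^a$, while the lattice $[IM]$ has index $N^a$ in $[M]$. For a suitable constant $C_1$, Minkowski's theorem gives $y\in IM$ with
$$0<y\le C_1hJ^{-a}\le C_1hJ^{-2},\qquad|y^*_\sigma|\le\delta'h_\sigma.\tag{12}$$

Write $y=w_1x_1+w_2x_2$ with $x_1,x_2\in M$. By (12) we can also write $y^*=w_1b_1+w_2b_2$ in the $K$-vector space $F$, with all components of $b_1$ and $b_2$ of size at most $\delta'$. Then $(x_1^*-b_1,\,x_2^*-b_2)=(w_2b,-w_1b)$ for some $b\in F$. Choose $g\in M$ with $g^*$ close to $b$, and subtract $(w_2g,-w_1g)$ from $(x_1,x_2)$. This leaves $y$ unchanged and brings $(x_1^*,x_2^*)$ as close to $(b_1,b_2)$ as we wish. For small $\delta'$ we then have $x\in D_\delta$.

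Finally, $w_1^2-pw_2^2$ is a nonzero element of $I^2$. Taking norms, as in Liouville's inequality, gives
$$N^2\le\prod_\sigma|\sigma(w_1^2-pw_2^2)|\le C_2\,|w_1+w_2\sqrt p|\,h^{-1}N^2J^2$$
with $C_2$ independent of $w$. So $hJ^{-2}\le C_2|w_1+w_2\sqrt p|$, and (11) follows from (12). ∎

## 4. Some remarks

(i) By Theorems 2 and 3(a), a cut-and-project set with compact convex window is sieved. The three-way equivalence in the introduction thus follows from Theorems 1, 3(b), 5 and 6. The characterization for repetitive sets follows from Theorems 3(b) and 5.

By (ii) of Section 2, a cut-and-project set can be arithmetic only if $n$ divides $m$. So for every planar cut-and-project set with $m=1$ and a closed interval as window, the method converges on all polygons, yet both of Schrijver's theorems fail. The restriction $n\ge2$ is needed, since on the line $P'=P_S$ always holds.

(ii) Let $S$ be the vertex set of a regular rhombic Penrose tiling, and let $K=\mathbb Q(\sqrt5)$. By de Bruijn [5] (see also [2]), there are coordinates in which
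$$S=\{x\in\mathcal O^2\mid\tilde x\in W_{j(x)}\}.$$
Here $j(x)\in\mathbb Z/5$ is the residue of $x_1+x_2$ modulo $\sqrt5$, the set $W_0$ is empty, and $W_1,\dots,W_4$ are closed convex pentagons. So $S$ is arithmetic, and each of its four classes is a cut-and-project set.

The set $S$ is also sieved. Since $wS$ is uniformly discrete for $w\in\mathcal O^2$, it suffices to find such a $w$, in any given open cone, with $wv\notin wS$. If $v\notin\mathcal O^2$, we can achieve $wv\notin\mathcal O$, because the points of $\mathcal O^2$ in the cone generate $\mathcal O^2$. If $v\in\mathcal O^2\setminus S$, take $w\equiv(1,1)\pmod 5$ in the cone, with $\tilde w$ strictly separating $\tilde v$ from $W_{j(v)}$. This is possible because a product of two open cones meets every translate of a lattice. The equation $ws=wv$ would imply $j(s)=j(v)$ and $\tilde w\tilde s=\tilde w\tilde v$, which is impossible. Hence Theorems 1 and 3(b) apply to $S$.

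(iii) Not every arithmetic set is sieved. The kagome set $\mathbb Z^2\setminus2\mathbb Z^2$ fails the condition at $v=0$.

Over a quadratic field the condition can be read from the window. Let $S$ be an arithmetic cut-and-project set whose window $W$ is the closure of a connected open set $W_0$. Then $S$ is sieved if and only if $W$ is convex. For the remaining implication, suppose $S$ is sieved and let $v\in\Gamma\setminus S$. The first step in the proof of Theorem 1, with $P=\{v\}$, gives a $K$-rational hyperplane through $v$ that misses $S$. The conjugates of its points in $\Gamma$ are dense in a hyperplane through $v^*$, which must therefore miss $W_0$. As $W_0$ is connected, $v^*\notin\operatorname{conv}W_0$. Density of $\Gamma^*$ now gives $\operatorname{conv}W_0\subset W$.

(iv) Two questions are left open. One is whether, in Theorem 5(a), the number of rounds may be allowed to depend on the translate. The other is whether Theorem 6 extends to all repetitive Delone sets.
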